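# Paying for Model Error Along One Policy: The Optimal Factor Is Four for Value-Aware Error Bars under Coverability

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks where a model has to be accurate for model-based reinforcement learning to find a good policy. We consider an episodic MDP with known rewards and $N$ candidates, each consisting of a transition model, an error bar for every state-action pair, and a policy. One candidate, unknown to the agent, is *calibrated*: its bar bounds its error in predicting the candidates' value functions. Its model may be arbitrarily wrong wherever the bar is large.

We give an algorithm whose expected average return over $T$ episodes is at least the value of that candidate's policy, minus four times the expected sum of its bars along that policy, minus $\tilde O(\sqrt{C\log N/T})$. Here $C$ is the coverability coefficient of the $N$ policies, summed over the horizon. No coverage coefficient multiplies the model error, and the last term is optimal up to logarithms even when one model is exact. We also prove that four is the best constant in this setting. Any smaller constant requires exponentially many episodes in the horizon, on instances where $C$ and $\log N$ are linear in the horizon.

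## 1 Introduction

In model-based reinforcement learning (MBRL), an agent fits a model to its experience and plans in it. A model of limited capacity will be wrong about much of the environment. Decision-aware model learning starts from the view that most of these errors should not matter.

There are two ways in which an error can be irrelevant. It may concern features of the next state that have no effect on value. This motivates Value-Aware Model Learning (VAML; Farahmand et al., 2017) and value equivalence (Grimm et al., 2020). It may also occur in situations that the policy never meets. Policy-Aware Model Learning (PAML; Abachi et al., 2020) uses both observations, and asks a model only to reproduce the gradient of one policy.

One would therefore like a guarantee in which model error is measured along a single good policy. The analysis of Abachi et al. does not give this. Their convergence bound needs an accurate model at every iterate, and its total variation form takes a supremum over the policy class and multiplies it by concentrability coefficients. The difficulty is that the agent does not know which policy is good. It must run other policies to find out, and on their data the model it needs may be the worst predictor in the class.

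Related guarantees also charge for errors away from the good policy. Ross and Bagnell (2012) measure error on an exploratory distribution and on the learner's trajectories. Dann et al. (2026) control the error of all policies in a class. In both, a coverage coefficient multiplies the error. Amortila et al. (2024) remove this amplification for value-based methods under coverability, but measure error in the supremum norm. Li and Yang (2024) allow average errors, under every policy. Guarantees that depend on one comparator are known with more structure, such as low Bellman rank (Jiang et al., 2017) or linear critics with small transfer error (Agarwal et al., 2020).

Two works are closest to ours. Yu et al. (2020) plan in a single model whose error bar is *known* to be valid, and lose twice the expected bar along the comparator. Appel and Kosoy (2025) study learning with a class of set-valued models, of which models with error bars are a special case. They bound regret by a decision-estimation coefficient, which they evaluate for tabular MDPs and linear bandits.

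We study the case where the state space is arbitrarily large and the agent does not know which error bar is valid. There are $N$ candidates, and their policies have coverability $C$ (Xie et al., 2023). The agent has no resets and no exploratory data.

Our first contribution is an algorithm that satisfies, for every calibrated candidate $k$,

$$
\text{expected average return}\ \ge\ J(\pi_k)-4\,\mathbb E_{\pi_k}\Big[\sum_{h}\delta_k(x_h,a_h)\Big]-\tilde O\Big(\sqrt{\tfrac{C\log N}{T}}\Big),
$$

where $\delta_k$ is its error bar and $J(\pi_k)$ is the true value of its policy (Theorem 4). For example, given finite classes of models and policies, a model that is exact on the pairs visited by one policy, and arbitrary elsewhere, is enough to compete with that policy at this rate (Corollary 5).

Our second contribution is a matching lower bound. With value-aware bars and coverability of the candidates' policies, every constant below four costs exponentially many episodes (Theorem 6). If the declared bar is replaced by the model's actual value-aware error, no finite constant is attainable with polynomially many episodes (Proposition 7).

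## 2 Background on Decision-Aware Model Learning and Coverage

We consider an MDP with horizon $H$, a finite action set $\mathcal A$, and a finite state space divided into layers $\mathcal X_1,\dots,\mathcal X_{H+1}$. The sizes of these sets do not enter our upper bounds. We write $z=(x,a)$ for a state-action pair in one of the first $H$ layers.

An episode starts at $x_1\sim\rho$ and moves according to $x_{h+1}\sim P(\cdot|z_h)$. The kernel $P$ is unknown. The distribution $\rho$ and the reward $r\ge0$ are known, and

$$
\sum_{h=1}^H\ \max_{z\in\mathcal X_h\times\mathcal A}r(z)\le1 .
$$

Policies are Markov and may be randomized. We write $d^\pi(z)$ for the probability that $\pi$ visits $z$, and $J(\pi)=\sum_z d^\pi(z)r(z)$. For a kernel $P'$ and a function $V$ of the state, $P'V(z)=\sum_{x'}P'(x'|z)V(x')$.

Given a class $\mathcal F$ of value functions, VAML measures the error of a model $\hat P$ at $z$ by $\sup_{V\in\mathcal F}|(\hat P-P)V(z)|$. If $\mathcal F$ contains all functions with values in $[0,1]$, this is the total variation (TV) distance. For a smaller class it can be much smaller.

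Some restriction on exploration is needed for a bound logarithmic in the number of models, since otherwise each model could place the reward at its own leaf of a tree. We use the following one.

**Definition 1 (Coverability).** For a finite set of policies $\Pi$, let $C(\Pi)=\sum_z\max_{\pi\in\Pi}d^\pi(z)$.

The contribution of one layer is the smallest concentrability coefficient that any distribution on that layer has with respect to $\Pi$ (Xie et al., 2023). The agent is not given this distribution. Because we sum over layers, $C(\Pi)\ge H$. Coverability alone does not make policy search tractable (Krishnamurthy et al., 2025).

## 3 Policy-Aware Model Learning with Error Bars

A *candidate* is a triple $(P_k,\delta_k,\pi_k)$, where $P_k$ is a kernel on the same layers, $\delta_k(z)\in[0,1]$ is an error bar, and $\pi_k$ is a policy. The policy may come from any planner, such as a policy gradient method run in $P_k$. The agent is given $N\ge2$ candidates.

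Each candidate evaluates its policy with a penalty of three times its bar. Set $V_k=0$ on $\mathcal X_{H+1}$ and define, backwards over the layers,

$$
y_k(z)=\big(P_kV_k(z)-3\delta_k(z)\big)_+,\qquad Q_k=r+y_k,\qquad V_k(x)=\sum_a\pi_k(a|x)Q_k(x,a). \tag{1}
$$

These functions take values in $[0,1]$ and can be computed without data. Let $\hat J_k=\mathbb E_{x\sim\rho}V_k(x)$.

**Definition 2 (Calibration).** The value-aware error of candidate $k$ is

$$
\operatorname{err}_k(z)=\max_{j\le N}\big|(P_k-P)V_j(z)\big| .
$$

The candidate is *calibrated* if $\operatorname{err}_k(z)\le\delta_k(z)$ for all $z$.

A bar that bounds the TV error is calibrated. Where $\delta_k(z)=1$, calibration asks nothing of the model. We measure the quality of a candidate along a policy $\pi$ by

$$
\Delta_k(\pi)=\sum_zd^\pi(z)\,\delta_k(z).
$$

To allow occasional failures of calibration, we also define

$$
\xi_k(z)=\big(\operatorname{err}_k(z)-\delta_k(z)\big)_+,\qquad \zeta_k=\max_{i\le N}\sum_zd^{\pi_i}(z)\,\xi_k(z).
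$$

How should the agent compare candidates? Testing only the one it has deployed removes them one at a time. Comparing prediction losses can remove the calibrated one. We instead let candidates bet on their own predictions, and choose the stakes so that a failure of the deployed candidate is paid for by the population.

Let $w$ be a positive probability vector on the candidates. Fix $\lambda\in(0,1]$ and put $L=1+\log(1/\lambda)$. At a pair $z$, which we suppress from the notation, define

$$
S_j=\{k:\delta_k\le\delta_j\},\qquad s_j=\sum_{k\in S_j}w_k .
$$

These are the candidates that are at least as confident as $j$. The *excess* of $j$ is the amount by which it overrates its own value function compared with them, beyond what the bars explain:

$$
e_j=P_jV_j-\frac1{s_j}\sum_{k\in S_j}w_kP_kV_j-2\delta_j\quad\text{if }s_j\ge\lambda,\qquad e_j=-\infty\quad\text{otherwise}.
$$

Finally, let

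$$
U_i=\{j:e_j\ge e_i\},\qquad u_i=\sum_{j\in U_i}w_j,\qquad p_i=\frac1{s_i}+\frac{1+L}{u_i}. \tag{2}
$$

Suppose the next state is $x'$. A candidate $k\in S_j$ can make two bets on $V_j$, with payoffs

$$
B^{\pm}_{kj}=\delta_j\pm\big(V_j(x')-P_kV_j\big).
$$

Both have nonnegative mean if $k$ is calibrated. When $i$ is the deployed candidate and $y_i(z)>0$, the *gain* of $k$ is

$$
g_k=\frac{\mathbb I\{k\in S_i\}}{s_i}B^+_{ki}
+\frac{\mathbb I\{k\in U_i\}}{u_i}B^+_{kk}
+\sum_{j\in U_i}\frac{w_j\,\mathbb I\{k\in S_j\}}{u_is_j}B^-_{kj}. \tag{3}
$$

Its *stake* $b_k$ is the same expression with every payoff replaced by $1$. When $y_i(z)=0$, we set $g_k=b_k=0$ for all $k$.

The first term of (3) tests the confident candidates on the deployed value function. This misses a failure of $i$ if those candidates disagree with $i$. The other two terms cover that case: every candidate with at least as much excess as $i$ bets against its own confident peers.

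> **Algorithm 1.** Start with uniform $w$. For $t=1,\dots,T$:
>
> 1. Draw $i=i_t\sim w$, run $\pi_i$, and observe $z_1,\dots,z_H,x_{H+1}$.
> 2. Let $\tau$ be the first $h$ with $\lambda\sum_{h'\le h}p_i(z_{h'})>1/4$, or $H+1$ if there is none.
> 3. For each $h<\tau$, compute the gains $g_{k,h}$ and stakes $b_{k,h}$ of the transition $(z_h,x_{h+1})$.
> 4. Replace $w_k$ by $w_km_k/Z$, where $Z=\sum_kw_km_k$ and
> $$m_k=1+\lambda\hat J_k+\lambda\sum_{h<\tau}g_{k,h}+\lambda^2\sum_{h<\tau}b_{k,h}^2 .$$

The weights stay fixed during an episode.

Several ingredients are borrowed. Importance weights with a variance bonus come from Auer et al. (2002), and updating only the experts that make a prediction comes from Freund et al. (1997). The term $\lambda\hat J_k$ is the optimism used by Agarwal and Zhang (2022). Sun et al. (2019) test models on other models' value functions, and Appel and Kosoy (2025) treat set-valued models as bettors. The constant three in (1) arises from a chain of comparisons like that in minimum distance estimation (Yatracos, 1985). The new ingredient is the combination of bets in (3).

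## 4 Theoretical Analysis

Section 4.1 relates $\hat J_k$ to true performance. Section 4.2 shows that Algorithm 1 attains $\hat J_k$ for every calibrated $k$. Sections 4.3 and 4.4 give the lower bounds.

### 4.1 Error of a Single Candidate

Define the *planning error* of $k$ relative to a policy $\pi$ by

$$
G_k(\pi)=\sum_{x,a}d^\pi(x,a)\big(Q_k(x,a)-V_k(x)\big).
$$

It is zero for $\pi=\pi_k$. If $\pi_k$ is greedy with respect to $Q_k$, it is nonpositive for every $\pi$.

**Lemma 1.** *If $k$ is calibrated, then $\hat J_k\ge J(\pi)-4\Delta_k(\pi)-G_k(\pi)$ for every policy $\pi$.*

*Proof.* Telescoping along a trajectory of $\pi$ gives

$$
J(\pi)-\hat J_k=\sum_{z=(x,a)}d^\pi(z)\big(r(z)+PV_k(z)-V_k(x)\big)=\sum_zd^\pi(z)\big(PV_k(z)-y_k(z)\big)+G_k(\pi).
$$

By (1) and calibration, $PV_k-y_k\le PV_k-P_kV_k+3\delta_k\le4\delta_k$. ∎

### 4.2 Performance of the Algorithm

The next lemma is the main step. Part (a) holds for every next state, whether or not any candidate is accurate at $z$.

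**Lemma 2.** *Fix $w$, a pair $z$, and a deployed candidate $i$ with $s_i\ge\lambda$.*

*(a) For every $x'$, $\ \sum_kw_kg_k\le V_i(x')-y_i(z)$.*

*(b) For every $k$, $b_k\le p_i$. Moreover, $\sum_kw_kb_k^2\le3p_i$.*

*(c) For every $k$, $|g_k|\le2b_k$, and as a function of $x'$ the gain $g_k$ lies in an interval of length $b_k$.*

*(d) For every $k$, $\ \mathbb E_{x'\sim P(\cdot|z)}\,g_k\ge-b_k\xi_k(z)$.*

*Proof.* If $y_i(z)=0$, all claims are immediate. Suppose that $y_i(z)=P_iV_i-3\delta_i>0$. Since $e_i$ is finite, every $j\in U_i$ has $s_j\ge\lambda$.

(a) The $w$-average of the first term of (3) is

$$
\delta_i+V_i(x')-\frac1{s_i}\sum_{k\in S_i}w_kP_kV_i=V_i(x')-y_i(z)+e_i .
$$

For each $j\in U_i$, the observed value $V_j(x')$ cancels in

$$
B^+_{jj}+\frac1{s_j}\sum_{k\in S_j}w_kB^-_{kj}=2\delta_j-P_jV_j+\frac1{s_j}\sum_{k\in S_j}w_kP_kV_j=-e_j .
$$

The $w$-average of the other two terms of (3) is therefore $-u_i^{-1}\sum_{j\in U_i}w_je_j\le-e_i$. Adding the two averages proves (a).

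(b) Lemma 8 in the appendix, applied to the scores $-\delta_j$, gives $\sum_{j\in U_i}w_j/s_j\le L$. Hence $b_k\le p_i$. Each of the three terms of $b_k$ has $w$-average one, so $\sum_kw_kb_k^2\le p_i\sum_kw_kb_k=3p_i$.

(c) Each payoff lies in $[-2,2]$ and varies by at most one with $x'$. The coefficients in (3) are nonnegative and sum to $b_k$.

(d) A payoff $B^\pm_{kj}$ appears in $g_k$ only if $\delta_k\le\delta_j$. Its mean is then at least $\delta_k-\operatorname{err}_k(z)\ge-\xi_k(z)$. ∎

Stakes are large when the deployed candidate is among the few most confident at the pair it visits, or among the few with the largest excess. Coverability makes this rare.

**Lemma 3.** *Let $C\ge C(\{\pi_1,\dots,\pi_N\})$. Fix $w$, draw $i\sim w$, run $\pi_i$, and let $K=\min\{1,\lambda\sum_{h\le H}p_i(z_h)\}$. Then $\mathbb EK\le\lambda CL(L+2)$.*

*Proof.* The function $\min\{1,\cdot\}$ is subadditive on nonnegative numbers, so

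$$
\mathbb EK\le\sum_z\sum_iw_id^{\pi_i}(z)\Big[\min\Big\{1,\frac\lambda{s_i(z)}\Big\}+(1+L)\min\Big\{1,\frac\lambda{u_i(z)}\Big\}\Big].
$$

Bound $d^{\pi_i}(z)$ by $\max_kd^{\pi_k}(z)$. For each $z$, apply Lemma 8 once to the scores $-\delta_j(z)$ and once to the scores $e_j(z)$. The remaining sum over $i$ is at most $\lambda L+(1+L)\lambda L$. Summing over $z$ finishes the proof. ∎

We can now state the main result.

**Theorem 4.** *Let $C\ge C(\{\pi_1,\dots,\pi_N\})$, and let $\bar J_T=\frac1T\sum_{t\le T}\mathbb E\,J(\pi_{i_t})$ be the expected average return of Algorithm 1. For every $\lambda\in(0,1]$ and every candidate $k$,*

$$
\bar J_T\ \ge\ \hat J_k-\frac{\log N}{\lambda T}-7\lambda C\Big(2+\log\frac1\lambda\Big)^2-\frac{\zeta_k}{2\lambda}. \tag{4}
$$

*In particular, take $\lambda=\min\big\{1,\ (2+\log T)^{-1}\sqrt{\log N/(7CT)}\big\}$. Then for every calibrated $k$ and every policy $\pi$,*

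$$
\bar J_T\ \ge\ J(\pi)-4\Delta_k(\pi)-G_k(\pi)-6(2+\log T)\sqrt{\frac{C\log N}{T}}. \tag{5}
$$

*Proof.* We first analyze one episode, conditioning on all earlier ones. The event $\{h<\tau\}$ is determined by $i,z_1,\dots,z_h$. On this event $\lambda/s_i(z_h)\le1/4$, so Lemma 2 applies. By Lemma 2(b) and the definition of $\tau$,

$$
\lambda\sum_{h<\tau}b_{k,h}\le\tfrac14\qquad\text{for every }k. \tag{6}
$$

Lemma 2(c) then gives $m_k\ge1/2$, so the weights remain positive.

*The multiplier of candidate $k$.* Define

$$
M=\lambda\sum_{h<\tau}\big(g_{k,h}-\mathbb E[g_{k,h}\mid i,z_1,\dots,z_h]\big),\qquad
R=\lambda^2\sum_{h<\tau}b_{k,h}^2,\qquad
D=\lambda\sum_{h<\tau}b_{k,h}\,\xi_k(z_h).
$$

The variable $M$ is a sum of martingale differences. A random variable confined to an interval of length $b$ has variance at most $b^2/4$. Lemma 2(c) and (6) therefore give

$$
\mathbb EM=0,\qquad |M|\le\tfrac14,\qquad \mathbb EM^2\le\tfrac14\mathbb ER,\qquad R\le\tfrac1{16}.
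$$

Since $\xi_k\le1$, (6) also gives $D\le1/4$ and $\mathbb ED\le\zeta_k/4$.

Let $Y=\lambda\hat J_k+M+R\ge-1/4$. By Lemma 2(d), $m_k\ge1+Y-D\ge1/2$. The logarithm is $2$-Lipschitz on $[1/2,\infty)$, and $\log(1+Y)\ge Y-Y^2$. Thus

$$
\log m_k\ge Y-3(\lambda^2+M^2+R^2)-2D .
$$

Taking expectations,

$$
\mathbb E\log m_k\ \ge\ \lambda\hat J_k-3\lambda^2+\big(1-\tfrac34-\tfrac3{16}\big)\mathbb ER-\tfrac12\zeta_k\ \ge\ \lambda\hat J_k-3\lambda^2-\tfrac12\zeta_k. \tag{7}
$$

*The normalizer.* We have $\lambda\sum_{h<\tau}p_i(z_h)\le K$. By Lemma 2(a) and (b),

$$
Z\le1+\lambda\sum_jw_j\hat J_j+\lambda\sum_{h<\tau}\big(V_i(x_{h+1})-y_i(z_h)\big)+3\lambda K .
$$

Condition on $i$ and set $Q_i(z_{H+1})=0$. The event $\{h<\tau\}$ is decided before $a_{h+1}$ is drawn, so we may replace $V_i(x_{h+1})$ by $Q_i(z_{h+1})$ in expectation. Since $y_i=Q_i-r$, the sum over $h<\tau$ telescopes and has conditional expectation

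$$
\mathbb E\Big[\sum_{h<\tau}r(z_h)+Q_i(z_\tau)-Q_i(z_1)\ \Big|\ i\Big]\le J(\pi_i)+\mathbb P(\tau\le H\mid i)-\hat J_i .
$$

After averaging over $i\sim w$, the terms in $\hat J$ cancel. Also, $\tau\le H$ implies $K>1/4$, so $\mathbb P(\tau\le H)\le4\,\mathbb EK$. Using $\log Z\le Z-1$ and Lemma 3,

$$
\mathbb E\log Z\le\lambda\,\mathbb EJ(\pi_i)+7\lambda\,\mathbb EK\le\lambda\,\mathbb EJ(\pi_i)+7\lambda^2CL(L+2). \tag{8}
$$

*Summing over episodes.* The weight of $k$ starts at $1/N$ and never exceeds one. Hence the sum of $\log m_k-\log Z$ over all episodes is at most $\log N$. By (7) and (8),

$$
\lambda T(\hat J_k-\bar J_T)\le\log N+\lambda^2T\big(3+7CL(L+2)\big)+\tfrac12\zeta_kT .
$$

As $C\ge1$, we have $3+7CL(L+2)\le7C(L+1)^2$. This proves (4).

Now let $k$ be calibrated, so that $\zeta_k=0$, and use the stated $\lambda$. If $1/T\le\lambda<1$, then (4) gives

$$
\hat J_k-\bar J_T\le2\sqrt7\,(2+\log T)\sqrt{C\log N/T}.
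$$

If $\lambda<1/T$ or $\lambda=1$, the right-hand side exceeds one and the same inequality holds trivially. Lemma 1 now gives (5). ∎

The bound (5) separates model error, planning error, and statistical error. Only the last involves coverage. Every other policy that the agent runs may spend most of its time where $\delta_k=1$, without affecting the model error term.

The statistical term depends on the horizon only through $C$. As a function of $C$, $N$ and $T$, it is optimal up to logarithms. Agarwal et al. (2012) show that, for sufficiently large $T$, contextual bandits with $A$ actions and $N$ reward models, one of them exact, force regret $\Omega(\sqrt{AT\log N/\log A})$. With binary rewards, such a bandit is a two-step MDP with known rewards and $C\le A+2$.

Irrelevant coordinates of the state, like those in the experiments of Abachi et al., need not be covered. If the numbers $\delta_k(z)$ and $P_kV_j(z)$ depend on $z$ only through a feature $\psi(z)$, so does $p_i(z)$. Lemma 3 and Theorem 4 then hold with $C$ computed from the distributions of $\psi(z_h)$.

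The following corollary compares with the best policy in a class. Write $\epsilon_T(N)$ for the last term of (5).

**Corollary 5.** *Let $\mathcal M$ be a finite class of kernels and $\Pi$ a finite class of at least two policies, with $C(\Pi)\le C$. In each case below, there is an algorithm that runs only policies in $\Pi$ and has the stated guarantee.*

*(a) Let $\mathcal E$ be a given finite class of error bars. For every $\hat P\in\mathcal M$ and $\delta\in\mathcal E$ with $\operatorname{TV}(\hat P(\cdot|z),P(\cdot|z))\le\delta(z)$ for all $z$, and every $\bar\pi\in\Pi$,*

$$
\bar J_T\ge J(\bar\pi)-4\sum_zd^{\bar\pi}(z)\delta(z)-\epsilon_T\big(|\mathcal M||\mathcal E||\Pi|\big).
$$

*(b) For every $\bar\pi\in\Pi$ such that some $\hat P\in\mathcal M$ equals $P$ at all $z$ with $d^{\bar\pi}(z)>0$,*

$$
\bar J_T\ge J(\bar\pi)-\epsilon_T\big(|\mathcal M||\Pi|\big).
$$

*Proof.* For (a), use all triples in $\mathcal M\times\mathcal E\times\Pi$, and apply (5) to the candidate $(\hat P,\delta,\bar\pi)$ with $\pi=\bar\pi$.

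For (b), give each pair $(\hat P,\pi)$ the bar that is zero on the pairs $\pi$ can visit in $\hat P$, and one elsewhere. For the pair in the statement, induction over layers shows that $\bar\pi$ has the same visitation probabilities under $\hat P$ and $P$. This candidate is therefore calibrated, with $\Delta_k(\bar\pi)=G_k(\bar\pi)=0$. ∎

### 4.3 Optimality of the Factor Four

When a single model has a bar that is known to be valid, the factor two is attainable (Yu et al., 2020). The next theorem shows that an agent that must search for the calibrated candidate cannot do better than four. The agent may act in any history-dependent way, and need not use the candidates' policies.

**Theorem 6.** *Let $0\le\kappa<4$ and $n\ge1$. There are $N=2^n$ candidates and a family of MDPs, with two actions, horizon $H=2n+3$, and common $r$ and $\rho$, with the following properties.*

*(a) In each MDP, some candidate $k^*$ is calibrated, and $C(\{\pi_1,\dots,\pi_N\})\le16H/(4-\kappa)$.*

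*(b) For every agent and every $T\le(4-\kappa)2^n/48$, there is an MDP in the family on which the agent's expected average return over $T$ episodes is at most*

$$
J(\pi_{k^*})-\kappa\,\Delta_{k^*}(\pi_{k^*})-\frac{4-\kappa}{16}.
$$

The construction hides information in a random partition of a large state space, as in Krishnamurthy et al. (2016) and Foster et al. (2022). Here the hidden information records which candidate is being deployed, in a form that keeps coverability small.

*Proof.* Let $q=1-\kappa/4$ and $\beta=(1-q)/2$. The actions are $0$ and $1$, and candidates are indexed by $\{0,1\}^n$. An MDP is specified by a secret $k^*\in\{0,1\}^n$ and the partitions described next.

*Hidden layers.* A state in layer $h\le n+1$ has a hidden *content* $(f,\mu)$, with a flag $f\in\{0,1\}$ and a function $\mu:\{0,1\}^{h-1}\to\{0,1\}$. Layer 1 has a single state, with $f=1$ and $\mu(\emptyset)=1$. Each of the layers $2,\dots,n+1$ is partitioned into blocks of size $nN^2$, one for each content.

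For $h\le n$, action $b$ changes the content to $(f',\mu')$. Here $f'=f\cdot\mathbb I\{b=k^*_h\}$, and $\mu'(vb)=\mu(v)$ for each string $v$ of length $h-1$. The values of $\mu'$ on strings ending in $1-b$ are independent $\mathrm{Bernoulli}(q)$ variables. The next state is uniform in the block of the new content.

By induction, the following holds after any fixed string of actions $\alpha$:

$$
f=\mathbb I\{\alpha\text{ is a prefix of }k^*\},\qquad \mu(\alpha)=1,\qquad\text{the other values of }\mu\text{ are i.i.d. }\mathrm{Bernoulli}(q). \tag{9}
$$

*The revealing step.* From layer $n+1$, either action leads to an observed vector $\sigma$ of $N$ bits. Given the content, the bits are independent, with means

$$
\mathbb E\sigma_k=\frac{1-\mu(k)}2\quad(k\ne k^*),\qquad \mathbb E\sigma_{k^*}=\beta+\frac f2. \tag{10}
$$

*The tree.* The next $n+1$ layers have states $(\sigma,v)$, starting from the empty string $v$. Each action appends a bit to $v$ until it has length $n$. From such a leaf, the process moves to a goal state if $v=k^*$ and $\sigma_{k^*}=1$, and to a failure state otherwise. These two states form layer $H$. The goal has reward one, and all other rewards are zero.

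*The candidates.* Model $k$ moves uniformly at random through the hidden layers. At the revealing step it draws independent bits, with mean $\beta+1/4$ for $\sigma_k$ and $1/4$ for the others. Afterwards it follows the rules of the tree, with $k$ in place of $k^*$. Its bar is $1/4$ at the revealing step and zero elsewhere.

The policy $\pi_k$ plays the bits of $k$ in the first $n$ steps. In the tree it plays the bits of $k$ if $\sigma_k=1$. In every other situation it plays $0$. This policy is greedy in model $k$.

*Calibration.* Each $V_j$ is constant on each hidden layer, and $V_j(\sigma,\emptyset)=\sigma_j$. Thus $\operatorname{err}_{k^*}=0$ before the revealing step. After that step, model $k^*$ is exact.

At the revealing step, model $k^*$ predicts $1/4$ for each bit $j\neq k^*$, whose true mean is $0$ or $1/2$. It predicts $\beta+1/4$ for its own bit, whose true mean is $\beta$ or $\beta+1/2$. Hence $k^*$ is calibrated. We have $J(\pi_{k^*})=\beta+1/2=1-q/2$ and $\Delta_{k^*}(\pi_{k^*})=1/4$, so

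$$
J(\pi_{k^*})-\kappa\,\Delta_{k^*}(\pi_{k^*})=\frac q2=\frac{4-\kappa}8. \tag{11}
$$

*Coverability.* By (9), the law of $\mu$ under any $\pi_k$ is at most $1/q$ times the i.i.d. $\mathrm{Bernoulli}(q)$ law. With two flags and two actions, each hidden layer contributes at most $4/q$.

Next, (9) and (10) show that if the first $n$ actions form a string $\alpha\ne k^*$, then

$$
\sigma_\alpha=0,\qquad\text{and the other bits of }\sigma\text{ are i.i.d. }\mathrm{Bernoulli}(\beta). \tag{12}
$$

This law is at most twice the i.i.d. $\mathrm{Bernoulli}(\beta)$ law, because $\beta\le1/2$. Every $\pi_k$ with $k\ne k^*$ sees $\sigma_k=0$ and plays only zeros in the tree. Together these policies contribute at most $2$ to each tree layer, and $\pi_{k^*}$ adds at most $1$. Layer $H$ contributes at most $2$. The total is at most $4H/q$, which proves (a).

*Learning.* Draw $k^*$ and the partitions independently and uniformly. Apply Lemma 9 in the appendix to the $n$ partitioned layers. Except on an event of probability at most $nT^2/(2nN^2)\le T/N$, we may replace the states seen in these layers by labels that are independent of $k^*$ and of the coins generating the contents. Such labels can be treated as part of the agent's own randomness.

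In this modified process, the first $n$ actions of an episode are independent of that episode's content coins, so (12) applies to them. Consider a reference process that draws $\sigma$ by (12) for every $\alpha$ and always ends in failure. It does not depend on $k^*$. The two processes can be coupled to agree until either the first $n$ actions of an episode or its leaf equal $k^*$.

The reference process tries at most $2T$ strings in this way, so this happens with probability at most $2T/N$. If it does not happen, the agent receives no reward. Its expected average return is therefore at most $3T/N\le(4-\kappa)/16$. This holds on average over the family, and hence for one of its members. Comparing with (11) proves (b). ∎

The four bars can be seen in the five means that the construction assigns to one bit $\sigma_k$:

| Mean of $\sigma_k$ | Situation |
|---|---|
| $0$ | true mean when $k$ is deployed and $k\ne k^*$ |
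| $1/4$ | prediction of the other candidates |
| $\beta$ | true mean when another candidate is deployed |
| $\beta+1/4$ | prediction of $k$ |
| $\beta+1/2$ | true mean when $k$ is deployed and $k=k^*$ |

As $q\to0$, consecutive rows differ by one bar. An agent cannot tell the first row from the last without trying $k$.

The lower bound does not depend on our choice of penalty in (1). Any other multiple of the bar changes the functions $V_j$ only by constants on the hidden layers, so $k^*$ remains calibrated.

The construction also limits what can be done with set-valued models. Take $q=1/2$, and consider all kernels under which $k^*$ would be calibrated. The policy $\pi_{k^*}$ has value at least $\beta=1/4$ under each of them. Hence the maximin benchmark of Appel and Kosoy (2025) cannot in general be attained with a number of episodes polynomial in $C$, $H$ and $\log N$.

### 4.4 Effect of Removing the Error Bars

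Theorem 4 charges for the declared bar along the good policy. One might hope to charge only for the actual error $\operatorname{err}_k$ along it. This fails for every constant factor.

**Proposition 7.** *For every $n\ge1$ there are $2^n$ candidates and a family of MDPs with $H=2n+3$ and $C(\{\pi_1,\dots,\pi_N\})\le8H$, with the following properties. In each MDP, some $k^*$ has $J(\pi_{k^*})=1/2$ and $\operatorname{err}_{k^*}(z)=0$ at every pair that $\pi_{k^*}$ can visit. For $T\le2^n/12$, every agent has expected average return at most $1/4$ on some MDP in the family.*

*Proof.* Use the previous construction with $q=1/2$ and one change: when $f=1$, draw $\sigma$ exactly as model $k^*$ does. The policy $\pi_{k^*}$ always has $f=1$, so its model's value-aware error is zero on every pair it visits. Its value is $\beta+1/4=1/2$. The arguments for coverability and learning did not use the law of $\sigma$ when $f=1$. They give $C\le8H$ and average return at most $3T/2^n$. ∎

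This is consistent with Corollary 5(b). There, the model has the exact transition law along the policy, so it can compute the region where it is right. Here that region is hidden from it.

## 5 Discussion and Future Work

We showed that, under coverability, an agent needs to pay for model error only along one good policy, provided that its finite class contains a model with a valid error bar. The agent does not need to know which model this is. The statistical rate matches the realizable case up to logarithms, and the optimal factor on a value-aware bar is four.

The results concern sample complexity. Given the numbers $P_kV_j(z)$, Algorithm 1 takes $O(N^2)$ operations per transition, and an implementation through optimization oracles remains open. Our lower bound uses value-aware bars and coverability of the candidates' policies. The upper bound also applies to TV bars and to MDPs in which all policies are coverable, but we do not know the optimal factor under either of these stronger assumptions.

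## Appendix A: Auxiliary Results

Sums of the following kind are standard in online learning with one-sided feedback (e.g., Cesa-Bianchi et al., 2017).

**Lemma 8.** *Let $w$ be a positive probability vector, let $c_1,\dots,c_N\in[-\infty,\infty)$ be scores, and let $t_j=\sum_{k:\,c_k\ge c_j}w_k$. For $\lambda\in(0,1]$,*

$$
\sum_jw_j\min\{1/\lambda,\,1/t_j\}\le1+\log(1/\lambda).
$$

*Proof.* Order the scores decreasingly and let $W_j=w_1+\dots+w_j$, so that $t_j\ge W_j$. The function $\phi(t)=\min\{1/\lambda,1/t\}$ is nonincreasing. Hence

$$
\sum_jw_j\phi(t_j)\le\sum_j(W_j-W_{j-1})\phi(W_j)\le\int_0^1\phi(t)\,dt=1+\log(1/\lambda).\qquad∎
$$

**Lemma 9.** *Let a layer be partitioned uniformly at random into blocks of size $m$, one for each content. Suppose that it is visited $T\le m$ times, and that each visit shows a uniform state from the block of a possibly adaptively chosen content. Except with probability at most $T^2/(2m)$, this process can be coupled to agree with one that shows a uniformly random sequence of distinct states, drawn independently in advance.*

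*Proof.* Generate the partition from a uniform bijection between pairs (content, index in $\{1,\dots,m\}$) and states. Each visit draws a uniform index and shows the image of the resulting pair. Visit $t$ repeats an earlier pair with probability at most $(t-1)/m$.

Modify the process by drawing an unused index whenever a repeat would occur. The two processes differ with probability at most $T^2/(2m)$. In the modified process, every visit evaluates the bijection at a new pair. Its image is uniform among the states not yet shown, whatever the contents and the history. These images can therefore be drawn in advance. ∎
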